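# A Fourth-Root Threshold for Verifying Global Minima in Structure and Motion with Known Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract** The convexity test of Hartley, Kahl, Olsson and Seo verifies a least-squares solution against all reconstructions whose residuals are below a threshold. It proves global optimality when the squared threshold equals the total cost. Its authors suggest that, for outlier-free data, a much smaller threshold gives the right verdict with high probability. We determine how much smaller, for known rotations, $M$ points, $n\le M$ cameras and independent Gaussian image noise of deviation $\sigma$. Suppose that the track lengths and the field of view are bounded, and that a parallax condition holds which keeps any two rays to a point at least an angle $\theta$ apart. Then a threshold of order
$$\sigma (nM)^{1/4}+\sigma^2\sqrt M/\theta$$
makes a false verdict as unlikely as any prescribed constant. The deterministic argument uses order $\sigma\sqrt M$.

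This order cannot be improved in the worst case. For large $n$, small $\theta$ and $\sigma/\theta$, and $\sigma\le M^{-3}$, we construct scenes on which, with probability $1-O(1/n)$, the test succeeds at a threshold of this order and the accepted solution is not the global minimum.

## 1 Introduction

Bundle adjustment returns a local minimum of the reprojection error and does not say whether a better one exists. When the rotations are known, the largest residual is quasiconvex and can be minimized globally [10], but the sum of squares lacks this property. Hartley and Seo [9] and Olsson, Kahl and Hartley [13] therefore proposed to check the answer afterwards. The method is developed in full by Hartley, Kahl, Olsson and Seo [8].

The reconstructions with all residuals at most $\tau$ form a convex set $\mathcal D_\tau$, and an eigenvalue test can show that the cost is convex there. If a local minimum has cost $\epsilon^2$, anything better lies in $\mathcal D_\epsilon$, so success at $\tau=\epsilon$ proves global optimality. With $N$ measurements and noise $\sigma$, however, $\epsilon$ is typically of order $\sigma\sqrt N$, and on large problems the test fails.

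**How small a threshold is safe?** The remedy proposed in [8, Sections 4.2 and 6] is to lower $\tau$. A better solution would then need a residual above $\tau$, which is considered unlikely when there are no outliers. On this basis the Dinosaur sequence, verified up to 2.59 pixels, is judged optimal with high probability. Olsson, Byröd and Kahl [12] give a related probabilistic verification for one-dimensional cameras.

In a linear model this reasoning is correct as soon as $\tau$ is a large multiple of $\sigma\sqrt{\log N}$. We show that for structure and motion it can be wrong, because a distant reconstruction may sacrifice two correct measurements in order to fit the noise in all the others. We also show that it becomes right at a threshold that can be as low as the fourth root of the problem size.

Later certificates rest mainly on semidefinite relaxation, for example for triangulation [1,7] and camera pose [3]; see the survey [16]. They do not address the reduced threshold. We know of no earlier proof that a threshold of smaller order than $\sigma\sqrt N$ is safe when the camera positions are unknown, and of no lower bound beyond the size of the noise.

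The two terms in our threshold have classical analogues. The first corresponds to the excess, of order $\sqrt{nM}$, of the top eigenvalue of a Wishart matrix over the average eigenvalue [5]. The second is a bias due to incidental parameters, as in Neyman and Scott [11]. Our main geometric tool is an inequality of the kind Federer [4] used to characterize reach. Breiding and Vannieuwenhoven [2] compute the curvature of the multiview manifold for given cameras, whereas we need a bound valid for all camera positions, however degenerate.

Write $\beta=\sigma/\theta$, where $\theta$ is the parallax parameter of Definition 1. For Gaussian noise and $n\le M$, the contributions are these.

- For bounded track length, a threshold of order $\sigma\big((nM)^{1/4}+\beta\sqrt M\big)$ is safe. For tracks of any length $K$, the same holds with a logarithmic factor in the first term and a factor $K$ in the second (Theorem 1).
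- For large $n$, small $\theta$ and $\beta$, and $\sigma\le M^{-3}$, there are scenes with tracks of length three on which the test of [8] gives a false verdict at a threshold of this order, with probability $1-O(1/n)$ (Theorem 2).

## 2 Structure and Motion – The Reduced Threshold

### 2.1 Problem Description

Camera $i$ has an unknown centre $\mathbf C_i$ and a known rotation, with first two rows $\mathtt A_i$ and last row $\mathbf w_i^\top$. Point $\mathbf X_j$ is seen by at least two and at most $K\le n$ cameras, which form its *track*. For each observed pair, the depth and the image are
$$d_{ij}=\mathbf w_i^\top(\mathbf X_j-\mathbf C_i),\qquad \pi_{ij}=\mathtt A_i(\mathbf X_j-\mathbf C_i)/d_{ij}.$$
A *reconstruction* $\mathbf Z=(\mathbf C,\mathbf X)$ must have all these depths positive. As in [8, Section 4.3], its cost is
$$F(\mathbf Z)=\sum_{ij}\|\pi_{ij}-\mathbf x_{ij}\|^2 .$$
Translation and scale are removed by fixing one centre and one depth.

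The *scene* is the true reconstruction $\mathbf Z^*$, and stars mark its depths and images. The measurements are $\mathbf x_{ij}=\mathbf x^*_{ij}+\sigma\mathbf g_{ij}$, where the $\mathbf g_{ij}$ are independent standard Gaussian vectors in $\mathbb R^2$.

**The test.** Let $L_{ij}$ and $U_{ij}$ be the infimum and supremum of $1/d_{ij}$ on $\mathcal D_\tau$. For a displacement $\mathbf h$ of the unknowns that respects the gauge, let $\mathbf h_{ij}$ be the change in $\mathbf X_j-\mathbf C_i$. By [8, Theorem 3], $F$ is convex on $\mathcal D_\tau$ if the $U_{ij}$ are finite and, for all $\mathbf h$,
$$\sum_{ij}\Big(L_{ij}^2\,\|(\mathtt A_i-\mathbf x_{ij}\mathbf w_i^\top)\mathbf h_{ij}\|^2-9\tau^2U_{ij}^2\,(\mathbf w_i^\top\mathbf h_{ij})^2\Big)\ge0. \tag{1}$$
A local minimum in $\mathcal D_\tau$ then minimizes $F$ on $\mathcal D_\tau$. We speak of a *false verdict* if it is nevertheless not a global minimum.

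### 2.2 Regular Scenes

**Definition 1** A scene is *$\theta$-regular* if all $\|\mathbf x^*_{ij}\|\le1$ and the following hold for each point $j$. Here $\alpha_{ik}$ is the angle between its true rays from cameras $i$ and $k$.

(a) Any two cameras in the track satisfy $\sin\alpha_{ik}\ge\theta$.

(b) For a camera $i$ of least depth in the track, some other camera $k$ in the track satisfies $\sin\alpha_{ik}\ge\theta\, d^*_{kj}/d^*_{ij}$.

These conditions concern the true scene only. Nothing is assumed about competing reconstructions. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and those in $O_K(\cdot)$ depend only on $K$.

**Two rays.** Put $\mathtt B_{ij}=\mathtt A_i-\mathbf x^*_{ij}\mathbf w_i^\top$ and $\delta_{ij}=\pi_{ij}-\mathbf x^*_{ij}$. In every reconstruction,
$$\mathtt B_{ij}(\mathbf X_j-\mathbf C_i)=d_{ij}\,\delta_{ij}. \tag{2}$$
We have $\mathtt B_{ij}\mathtt A_i^\top=\mathtt I$. The kernel of $\mathtt B_{ij}$ is the direction of the true ray, and its two singular values lie in $[1,\sqrt2]$. The sine of the angle between lines satisfies the triangle inequality, so
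$$\|\mathbf v\|\sin\alpha\le\|\mathtt B\mathbf v\|+\|\mathtt B'\mathbf v\|\qquad(\mathbf v\in\mathbb R^3) \tag{3}$$
for any two such matrices whose rays make an angle $\alpha$.

**Displacing the scene.** Define the linear functions $\mathbf u_{ij}=\mathtt B_{ij}\mathbf h_{ij}/d^*_{ij}$ and $t_{ij}=\mathbf w_i^\top\mathbf h_{ij}/d^*_{ij}$ of $\mathbf h$. At $\mathbf Z^*+\mathbf h$ we have exactly
$$d_{ij}=d^*_{ij}(1+t_{ij}),\qquad \delta_{ij}=\mathbf u_{ij}/(1+t_{ij}). \tag{4}$$

## 3 Triangulation with Arbitrary Cameras

A point has three coordinates, so it should absorb about $3\sigma^2$ of the squared noise. We show that no fixed placement of the cameras lets it absorb noticeably more on average.

Fix a point and drop the index $j$. Fix arbitrary centres $\mathbf C$. For $\mathbf X$ in front of all cameras of the track, stack the $\delta_i(\mathbf X)$ into one vector $\delta(\mathbf X)$. Stack the noise likewise into $\mathbf g$.

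### 3.1 Flatness

Let $\mathbf Y,\mathbf X,\mathbf X'$ be three such positions, each with $\|\delta\|\le\eta\le\theta/16$. Number the cameras so that the depths $a_i=d_i(\mathbf Y)$ are nondecreasing. Put
$$T=\{(\mathtt B_i\mathbf v/a_i)_i:\mathbf v\in\mathbb R^3\},\qquad \omega^2=\sum_{i\ge2}a_i^{-2}.$$
By (3), $T$ has dimension three. Our aim is to show that $\Delta=\delta(\mathbf X')-\delta(\mathbf X)$ nearly lies in $T$. The nearest camera is omitted from $\omega$ because its depth can change by an arbitrary factor.

With $\mathbf v=\mathbf X'-\mathbf X$, equation (2) gives
$$\mathtt B_i\mathbf v=d_i(\mathbf X)\Delta_i+(\mathbf w_i^\top\mathbf v)\,\delta_i(\mathbf X'). \tag{5}$$
Suppose for the moment that $\|\mathbf X-\mathbf Y\|\le a_2$. For $i\ge2$, both $d_i(\mathbf X)$ and $d_{i-1}(\mathbf X)$ are then at most $2a_i$. Applying (3) to these two cameras gives
$$\theta\|\mathbf v\|\le2a_i(\|\Delta_i\|+\|\Delta_{i-1}\|)+2\eta\|\mathbf v\|.$$
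Absorb the last term, divide by $a_i$ and sum the squares. The result is
$$\omega\|\mathbf v\|\le8\|\Delta\|/\theta. \tag{6}$$
The supposition is trivial for the pair $(\mathbf Y,\mathbf X)$ in place of $(\mathbf X,\mathbf X')$. For that pair, (6) gives $\omega\|\mathbf X-\mathbf Y\|\le16\eta/\theta\le1$. Since $1/\omega\le a_2$, the supposition always holds.

By (5) and (6), the vectors $\mathbf e_i=a_i\Delta_i-\mathtt B_i\mathbf v$ satisfy
$$\|\mathbf e_i\|\le\|\mathbf X-\mathbf Y\|\,\|\Delta\|+\eta\|\mathbf v\|\le 24\eta\|\Delta\|/(\theta\omega).$$
Now take $\mathbf v'=\mathbf v+\mathtt A_1^\top\mathbf e_1$. Then $a_i\Delta_i-\mathtt B_i\mathbf v'$ vanishes for $i=1$, and has norm at most $(1+\sqrt2)\max_k\|\mathbf e_k\|$ for $i\ge2$. Dividing by $a_i$ and summing the squares proves the following.

**Lemma 1** *Let $\mathtt P$ be the orthogonal projection onto $T$. If $\delta(\mathbf Y)$, $\delta(\mathbf X)$ and $\delta(\mathbf X')$ have norm at most $\eta\le\theta/16$, then*
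$$\|(\mathtt I-\mathtt P)\Delta\|\le60\,(\eta/\theta)\,\|\Delta\|,$$
*whatever the number and positions of the cameras.* □

### 3.2 The Gain

Let $V=V(\mathbf C)$ be the set of all vectors $\delta(\mathbf X)/\sigma$. The infimum of the cost of the point is $\sigma^2\operatorname{dist}(\mathbf g,V)^2$. Put $s=8\sqrt K$ and $r=\|\mathbf g\|+s$, and define the *gain*
$$\psi(\mathbf C)=\|\mathbf g\|^2-\min\{\operatorname{dist}(\mathbf g,V),\,r\}^2 .$$
The truncation ensures that $|\psi|\le r^2$. We shall construct a function $W$ of $\mathbf g$, depending on $\mathbf C$, such that
$$\psi\le W+O(\beta^2r^4),\qquad \mathbb E\,e^{\lambda W}\le(1-2\lambda)^{-3/2}\quad(0\le\lambda\le\tfrac14). \tag{7}$$
By Jensen's inequality, letting $\lambda\to0$, the second property implies $\mathbb E W\le3$.

**Cameras that fit badly.** Suppose that $V$ contains no vector of norm less than $s$. Then $\psi\le0$ unless $2\|\mathbf g\|>s$. Let $W=\|\mathbf g\|^2$ on that event and $W=0$ otherwise. Since $\mathbb E e^{3\|\mathbf g\|^2/8}\le4^K$,
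$$\mathbb Ee^{W/4}\le1+4^Ke^{-s^2/32}\le2 .$$
Hence $\mathbb Ee^{\lambda W}\le2^{4\lambda}\le e^{3\lambda}$, and (7) follows.

**Cameras that fit well.** Otherwise choose $\mathbf Y$ with $\|\delta(\mathbf Y)\|<\sigma s$, and let $\mathtt P$ be its projection from Lemma 1. Now $\operatorname{dist}(\mathbf g,V)<r$, so the truncation is inactive. Put $R=1/(120\beta)$. If $s>R$, then $r^2=O(\beta^2r^4)$ and $W=0$ will do. Assume therefore that $s\le R$.

Let $V_0$ be the closure of $\{\mathbf y\in V:\|\mathbf y\|\le R\}$. Lemma 1 extends to $V_0$ by continuity, and gives
$$\|\mathbf y-\mathbf y'\|\le2\|\mathtt P(\mathbf y-\mathbf y')\|\qquad(\mathbf y,\mathbf y'\in V_0). \tag{8}$$
Let $\mathbf y^\circ$ minimize $\|\mathtt P(\mathbf y-\mathbf g)\|$ over $V_0$, with ties broken lexicographically. Put $\nu=(\mathtt I-\mathtt P)\mathbf y^\circ$ and
$$W=\|\mathbf g\|^2-\|(\mathtt I-\mathtt P)\mathbf g-\nu\|^2=\|\mathtt P\mathbf g\|^2+2\mathbf g^\top\nu-\|\nu\|^2 .$$
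The vector $\nu$ depends only on $\mathtt P\mathbf g$, which is independent of $(\mathtt I-\mathtt P)\mathbf g$. Therefore
$$\mathbb E[e^{\lambda W}\mid\mathtt P\mathbf g]=e^{\lambda\|\mathtt P\mathbf g\|^2+(2\lambda^2-\lambda)\|\nu\|^2}\le e^{\lambda\|\mathtt P\mathbf g\|^2}.$$
As $\|\mathtt P\mathbf g\|^2$ has the $\chi^2_3$ distribution, this proves the second part of (7).

For the first part, if $2r>R$ then $\psi-W\le(\|\mathbf g\|+R)^2\le9r^2=O(\beta^2r^4)$. If $2r\le R$, take any $\mathbf y\in V$ with $\|\mathbf g-\mathbf y\|\le r$. Then $\|\mathbf y\|\le2r$, so $\mathbf y\in V_0$. Put $x=\|\mathtt P(\mathbf y-\mathbf g)\|\le r$. The choice of $\mathbf y^\circ$ and (8) give $\|\mathbf y-\mathbf y^\circ\|\le4x$, and hence $\|\mathbf y^\circ\|\le6r$.

A second use of Lemma 1 now gives $\|(\mathtt I-\mathtt P)\mathbf y-\nu\|\le\ell x$ with $\ell=1440\beta r$. By the Cauchy–Schwarz inequality,
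$$\|(\mathtt I-\mathtt P)\mathbf g-\nu\|^2\le\big(\|(\mathtt I-\mathtt P)(\mathbf g-\mathbf y)\|+\ell x\big)^2\le(1+\ell^2)\|\mathbf g-\mathbf y\|^2 .$$
Taking the infimum over $\mathbf y$ gives $\psi\le W+\ell^2r^2$, as required.

**The true cameras.** For $\mathbf C=\mathbf C^*$ we need a bound in the other direction. Take $\mathbf Y=\mathbf X^*$, and displace the point by the vector $\mathbf v$ for which $\mathbf u=\sigma\mathtt P\mathbf g$. Condition (b) and (3) give
$$|t_i|\le\|\mathbf v\|/\min_k d^*_k\le2\|\mathbf u\|/\theta=2\beta\|\mathtt P\mathbf g\| .$$
If the right side is at most $1/2$, then (4) provides $\mathbf y\in V$ with $\|\mathbf y-\mathtt P\mathbf g\|\le4\beta\|\mathtt P\mathbf g\|^2$. If not, $\mathbf y=0\in V$ satisfies the same inequality. In both cases $\mathbf y$ depends only on $\mathtt P\mathbf g$, so
$$\mathbb E\|\mathbf g-\mathbf y\|^2=\mathbb E\|(\mathtt I-\mathtt P)\mathbf g\|^2+\mathbb E\|\mathtt P\mathbf g-\mathbf y\|^2\le\mathbb E\|\mathbf g\|^2-3+240\beta^2 .$$
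We record both conclusions.

**Lemma 2** *For each point of a $\theta$-regular scene and each $\mathbf C$, there is a function $W$ of that point's noise satisfying (7). Moreover $\mathbb E\psi(\mathbf C^*)\ge3-240\beta^2$.* □

## 4 All Camera Positions at Once

We restore the index $j$ and put $\Psi(\mathbf C)=\sum_j\psi_j(\mathbf C)$. The summands are independent. By Lemma 2, the $3M$ degrees of freedom of the points will cancel in $\Psi(\mathbf C)-\Psi(\mathbf C^*)$. What remains is the advantage of choosing the cameras after seeing the noise.

**Bounding the largest residual.** Define
$$\Xi=\max_jr_j^2+\sup_{\mathbf C}\Psi(\mathbf C)-\Psi(\mathbf C^*)\ \ge\ \max_j r_j^2 .$$
Let $F^*=\sigma^2\sum_j(\|\mathbf g_j\|^2-\psi_j(\mathbf C^*))$. This is the infimum of the cost with the true cameras.

In any reconstruction, point $j$ costs at least $\sigma^2(\|\mathbf g_j\|^2-\psi_j(\mathbf C))$, and this lower bound is itself at most $\sigma^2r_j^2$. If $\mathbf Z$ has a residual above $\tau$, use the lower bound $\tau^2$ instead for the point concerned. This gives
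$$F(\mathbf Z)\ge F^*+\tau^2-\sigma^2\Xi. \tag{9}$$

Suppose that $\sigma^2\Xi<\tau^2$. The value $F^*$ is approached by reconstructions in which each point costs no more than at its true position, namely $\sigma^2\|\mathbf g_j\|^2<\tau^2$. After normalizing the gauge, these lie in $\mathcal D_\tau$. So by (9), everything outside $\mathcal D_\tau$ is beaten by something inside. By Markov's inequality, the supposition fails with probability at most
$$\sigma^2\,\mathbb E\Xi/\tau^2. \tag{10}$$

Gaussian tail bounds give $\mathbb E\max_jr_j^2=O(K+\log M)=O(\sqrt{nM})$, and Lemma 2 gives $\mathbb E\Psi(\mathbf C^*)\ge3M-240\beta^2M$. It remains to bound $\mathbb E\sup\Psi$.

**Bounded tracks.** We use the counting argument of Goldberg and Jerrum [6]. The *pseudo-dimension* of a set of vectors $(\psi_j)\in\mathbb R^M$ is the largest $p$ for which some $p$ conditions of the form $\psi_j>a$ take all $2^p$ combinations of truth values. Two standard facts are needed.

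1. Any $p\ge k$ real polynomials of degree at most $d$ in $k$ variables have at most $(8edp/k)^k$ sign vectors [15,6].
2. If a set has pseudo-dimension at most $v\ge1$, and $|\psi_j|\le b_j$ throughout it, then independent random signs $\varepsilon_j$ satisfy $\mathbb E\sup\sum_j\varepsilon_j\psi_j=O\big((v\sum_jb_j^2)^{1/2}\big)$ [14, Theorem 2.6.7 and Corollary 2.2.8].

The condition $\psi_j(\mathbf C)>a$ is a first-order formula over the reals, with one formula for each track length if the data are treated as free variables. By quantifier elimination, it is a Boolean combination of $O_K(1)$ polynomial inequalities of degree $O_K(1)$.

For fixed noise, the first fact shows that $p\ge3n$ such conditions take at most $(O_K(p/n))^{3n}$ combinations of truth values as $\mathbf C$ ranges over $\mathbb R^{3n}$. The pseudo-dimension is therefore $O_K(n)$. Symmetrization, Lemma 2 and the second fact with $b_j=r_j^2$ give
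$$\mathbb E\sup_{\mathbf C}\Psi\le\sup_{\mathbf C}\mathbb E\Psi+2\,\mathbb E\sup_{\mathbf C}\sum_j\varepsilon_j\psi_j\le3M+O_K(\beta^2M+\sqrt{nM}). \tag{11}$$

**Tracks of any length.** Here we replace the camera positions by a finite set. For point $j$, consider the depths $d_{ij}$ and the two coordinates of
$$\mathtt B_{ij}(\mathbf X_j-\mathbf C_i)-\sigma a\,d_{ij}(1,1)^\top,\qquad a\in M^{-3}\mathbb Z,\quad |a|\le36M .$$
These are $O(M^5)$ linear functions of $(\mathbf X_j,\mathbf C)$. Their signs determine whether the depths are positive. They also determine each coordinate of $\delta_j/\sigma$ to within $M^{-3}$, when that vector has norm at most $36M$.

By Helly's theorem, a prescribed sign vector is attained by some $\mathbf X_j\in\mathbb R^3$ exactly when every four of its conditions can be met. By Fourier–Motzkin elimination, each of these questions is decided by the signs of $O(1)$ linear functions of $\mathbf C$. Hence the attainable sign vectors, for all points together, are determined by the signs of $O(M^{21})$ linear functions on $\mathbb R^{3n}$. These have $M^{O(n)}$ sign patterns. Choose a representative $\mathbf C'$ of each pattern. The choice does not involve the noise.

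Suppose that all $\|\mathbf g_j\|\le10M$. Then $r_j\le18M$, and only vectors of norm at most $36M$ affect $\psi_j$. Each such vector in $V_j(\mathbf C)$ is within $\sqrt{2K}M^{-3}$ of $V_j(\mathbf C')$, where $\mathbf C'$ represents $\mathbf C$. Thus $\Psi(\mathbf C)\le\Psi(\mathbf C')+O(1)$. The excluded event has probability $e^{-\Omega(M^2)}$, and since $|\psi_j|\le r_j^2$ it changes the expectation by $O(1)$.

Let $\Lambda=O(n\log M)$ be an upper bound, at least one, for the logarithm of the number of representatives. For $0<\lambda\le1/4$ we have $(1-2\lambda)^{-3/2}\le e^{3\lambda+6\lambda^2}$. So (7) and independence give
$$\mathbb E\max_{\mathbf C'}\sum_jW_j(\mathbf C')\le\frac1\lambda\log\sum_{\mathbf C'}\mathbb Ee^{\lambda\sum_jW_j(\mathbf C')}\le3M+6\lambda M+\Lambda/\lambda .$$
Take $\lambda=\min\{1/4,\sqrt{\Lambda/M}\}$ and use $\mathbb Er_j^4=O(K^2)$. Then
$$\mathbb E\sup_{\mathbf C}\Psi\le3M+O\big(\sqrt{nM\log M}+n\log M+\beta^2K^2M\big). \tag{12}$$

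Substituting (11) and (12) in (10) gives the first main result.

**Theorem 1** *Consider a $\theta$-regular scene with $M$ points, $n\le M$ cameras of known rotation, and tracks of length at most $K\le n$. Let the images carry independent Gaussian noise of deviation $\sigma=\beta\theta$, and let $\tau>0$. Except with probability*
$$O_K\Big(\frac{\sigma^2}{\tau^2}\big(\sqrt{nM}+\beta^2M\big)\Big),$$
*every minimizer of $F$ on $\mathcal D_{\tau'}$, for every $\tau'\ge\tau$, is a global minimizer. The exceptional probability is also*
$$O\Big(\frac{\sigma^2}{\tau^2}\big(\sqrt{nM\log M}+n\log M+\beta^2K^2M\big)\Big).$$
*In particular, these bound the probability of a false verdict at any threshold of at least $\tau$.* □

The theorem does not depend on how minimality on $\mathcal D_{\tau'}$ is established. It therefore also covers the weighted and projective tests of [8], and a threshold $\tau'\ge\tau$ found from the data by bisection.

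## 5 A Scene That Misleads the Test

In the scene below, one camera sees almost all the points and makes the reconstruction very stiff. Only two measurements hold that camera in place along its axis. Giving them up releases the other cameras, which can then be moved to fit the noise.

### 5.1 The Construction

Assume that $n_0\le n\le M$, $\theta\le1/100$, $\beta\le\beta_0$ and $\sigma\le M^{-3}$. Put
$$\Gamma=\sqrt{nM}+\beta^2M,\qquad \tau=c\,\sigma\sqrt\Gamma .$$
We shall use $q=\min\{n-4,\lfloor M/m_0\rfloor\}$ groups of points, and put $m=\lfloor(M-4)/q\rfloor-1$. The absolute constants are chosen in the order $\beta_0$ small, $m_0$ large, $c$ small, $n_0$ large. Then $q=\Omega(n)$, $qm\ge M/2$ and $m\ge m_0/2$.

All rotations are the identity. The camera centres are
$$E_\pm=(0,\pm1,0),\quad H=(0,0,0),\quad S_0=M(1,0,-2),\quad S_k=M(1-16\theta,0,-2)$$
for $k=1,\dots,q$. The points depend on a parameter $0<\gamma\le M^{-2}$, and are as follows.

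| Points | Position | Seen by |
|---|---|---|
| $Q_\pm$ | $(\pm1,0,4)$ | $E_+,E_-,S_0$ |
| $P_\pm$ | $(\pm4\gamma,0,4)$ | $E_+,E_-,H$ |
| $m$ cluster points of group $k$ | $(0,0,2M)$ | $H,S_0,S_k$ |
| one marker point of group $k$ | $(0,0,3M)$ | $H,S_0,S_k$ |

The gauge fixes $E_+$ and its depth to $Q_+$.

In $H,S_0,S_k$, a cluster point has first image coordinates $0,-\frac14,-\frac14+4\theta$, and a marker has $0,-\frac15,-\frac15+\frac{16}5\theta$. Their second coordinates vanish. The three images of $P_\pm$ or $Q_\pm$ have second coordinates $-\frac14,\frac14,0$. Rays through image points $\mathbf x,\mathbf x'$ in the unit disc satisfy $\sin\alpha\ge\|\mathbf x-\mathbf x'\|/2$. It follows that the scene is $\theta$-regular, where for the clusters and markers condition (b) is met by $H$ and $S_0$.

Stack the quantities in (4), and the noise, over all measurements. Write $\|\cdot\|_\infty$ for the largest norm of a two-dimensional block. Lemma 3 in Appendix A shows that $\mathbf h\mapsto\mathbf u$ is injective and that $\|t\|_1\le(c_1/\gamma)\|\mathbf u\|_\infty$, for an absolute constant $c_1$.

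Set $\gamma=12c_1\tau$. This is at most $M^{-2}$ because $\sigma\le M^{-3}$ and $c$ is small. For all displacements we then have
$$\|t\|_1\le\|\mathbf u\|_\infty/(12\tau). \tag{13}$$

### 5.2 The Test Succeeds

Let $\Pi$ be the orthogonal projection onto the space of all vectors $\mathbf u$, and put $\rho=3\sigma\sqrt{\log M}$. For large $n_0$ we have $4\rho\le\tau$. Each block of $\mathbf g$, $\Pi\mathbf g$ and $(\mathtt I-\Pi)\mathbf g$ is Gaussian with covariance at most the identity. So, with probability at least $1-1/M$, all these blocks have norm at most $\rho/\sigma$. Assume this event throughout Section 5.2.

**Depth bounds.** On $\mathcal D_\tau$ we have $\|\delta\|_\infty\le2\tau$. By (4) and (13), $\|t\|_1\le(1+\|t\|_1)/6$, so
$$\|t\|_1\le1/5\quad\text{on }\mathcal D_\tau. \tag{14}$$
Thus $\mathcal D_\tau$ is compact, $L_{ij}d^*_{ij}\ge5/6$ and $U_{ij}d^*_{ij}\le5/4$.

**The quadratic form.** For any displacement,
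$$(\mathtt A_i-\mathbf x_{ij}\mathbf w_i^\top)\mathbf h_{ij}=d^*_{ij}(\mathbf u_{ij}-\sigma t_{ij}\mathbf g_{ij}).$$
By (13), the vector with blocks $\mathbf u_{ij}-\sigma t_{ij}\mathbf g_{ij}$ has norm at least $11\tau\|t\|$. The left side of (1) is therefore at least
$$\big((55/6)^2-(15/4)^2\big)\tau^2\|t\|^2\ge0 .$$
So the test succeeds at $\tau$. Lowering the threshold only improves the bounds, so it succeeds at every threshold between $4\rho$ and $\tau$.

**The accepted solution.** Put $F_1=\sigma^2\|(\mathtt I-\Pi)\mathbf g\|^2$. Expanding $F=\|\delta-\sigma\mathbf g\|^2$ gives
$$F=F_1+\|\delta-\sigma\Pi\mathbf g\|^2-2\sigma\,\mathbf g^\top(\mathtt I-\Pi)(\delta-\mathbf u). \tag{15}$$
Since $\delta_{ij}-\mathbf u_{ij}=-t_{ij}\delta_{ij}$, the last term has absolute value at most $\frac25\rho\|\delta\|_\infty$ on $\mathcal D_\tau$, by (14).

Consider the displacement with $\mathbf u=\sigma\Pi\mathbf g$. By (13) it has $\|t\|_1\le1/5$, and hence $\|\delta\|_\infty\le5\rho/4$ and $\|\delta-\mathbf u\|\le\rho/4$. It gives a point of $\mathcal D_\tau$ of cost at most $F_1+\rho^2$. On the other hand, (15) shows that any point of $\mathcal D_\tau$ with $\|\delta\|_\infty\ge3\rho$ costs more than this.

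A minimizer $\mathbf Z_0$ of $F$ on $\mathcal D_\tau$ therefore has $\|\delta\|_\infty<3\rho$, and all its residuals are below $4\rho$. It is interior to $\mathcal D_\tau$, so it is a local minimum of $F$. By (15),
$$F(\mathbf Z_0)\ge F_1-\tau^2. \tag{16}$$

### 5.3 A Better Reconstruction

Leave $E_\pm$, $S_0$, $P_\pm$ and $Q_\pm$ at their true positions. Once the other positions have been chosen, we shall move $H$ to $(0,0,-z)$ and let $z\to\infty$. All images in $H$ then tend to the origin. For the clusters and markers this is the noise-free image, wherever those points have been placed. Only $P_\pm$ suffer, at a combined extra expected cost of $2\gamma^2$.

**Moving the released cameras.** For each $k$, place $S_k$ at $S_0+(\mathbf e_a,1)$, where $a\in\{2,3\}$ is still to be chosen and
$$\mathbf e_a=\big(-\tfrac14-\tfrac{4\theta}{a-1},\ 0\big).$$
For any $\mathbf v\in\mathbb R^2$ and $\lambda>1$, the point $S_0+\frac{\lambda}{\lambda-1}(\mathbf e_a+\mathbf v,1)$ lies in front of $S_0$ and $S_k$. Its images in them are
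$$\mathbf e_a+\mathbf v\quad\text{and}\quad\mathbf e_a+\lambda\mathbf v. \tag{17}$$
For either $a$, the noise-free images of the markers and cluster points have this form.

Give each marker its noise-free images, and fit each cluster point to its two measurements as in Appendix B. In each group, choose the $a$ with the smaller cost. By Lemma 4, the cluster of one group then contributes $\sigma^2J$ in $S_0$ and $S_k$, where
$$\mathbb EJ\le m-c_2(\sqrt m+\beta^2m),\qquad\operatorname{Var}J=O(m).$$

**Comparing the costs.** Let $F_2$ be the limiting total cost as $z\to\infty$. In units of $\sigma^2$, the expected cost of the four points $P_\pm,Q_\pm$ is $24+2\gamma^2/\sigma^2$. Each marker contributes $6$, and each cluster point contributes $2$ in $H$. Hence
$$\mathbb EF_2/\sigma^2\le3qm+6q+24+2\gamma^2/\sigma^2-c_2q(\sqrt m+\beta^2m).$$

The scene has $M'=q(m+1)+4$ points, $6M'$ scalar measurements and $3(M'+q+4)-4$ unknowns. So $F_1/\sigma^2$ has the $\chi^2$ distribution with $3qm+4$ degrees of freedom.

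Choose $m_0$ so large that $6q+20\le c_2q\sqrt m/2$. Since $q(\sqrt m+\beta^2m)=\Omega(\Gamma)$, a small enough $c$ gives
$$\mathbb E(F_1-\tau^2-F_2)=\Omega(\sigma^2\Gamma).$$
Both $F_1$ and $F_2$ have variance $O(\sigma^4M)$, the latter because the contributions listed above are independent. By Chebyshev's inequality, $F_2<F_1-\tau^2$ except with probability $O(M/\Gamma^2)=O(1/n)$. In view of (16), a large finite $z$ then gives a reconstruction cheaper than $\mathbf Z_0$.

This establishes the second main result.

**Theorem 2** *There are absolute positive constants $c,\beta_0,n_0$ with the following property. Let $n_0\le n\le M$, $0<\theta\le1/100$ and $0<\sigma\le\min\{M^{-3},\beta_0\theta\}$. Put $\beta=\sigma/\theta$ and*
$$\tau=c\,\sigma\big(\sqrt{nM}+\beta^2M\big)^{1/2}.$$
*There is a $\theta$-regular scene with at most $n$ cameras, at most $M$ points and tracks of length three, such that under Gaussian noise of deviation $\sigma$ the following hold with probability $1-O(1/n)$.*

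1. *The cost has a local minimum $\mathbf Z_0$ with all residuals below $12\sigma\sqrt{\log M}\le\tau$.*
2. *The test (1) succeeds at every threshold from $12\sigma\sqrt{\log M}$ to $\tau$.*
3. *$\mathbf Z_0$ is not a global minimum.* □

**Discussion.** For bounded tracks the two theorems agree up to a constant factor. With a fixed large number of cameras and $\beta\le M^{-1/4}$, the worst-case safe threshold has order $\sigma M^{1/4}$. When $n$ is proportional to $M$, or $\beta$ is a small constant, it has order $\sigma\sqrt M$. In these two cases the deterministic choice $\tau=\epsilon$ of [8] can be lowered by at most a constant factor, even for Gaussian noise.

Every point in the example has one pair of widely separated rays, however small $\theta$ is. So condition (a) cannot be weakened to a condition on the best pair in each track.

The coincidences among the points and cameras are inessential. The three conclusions concern only the measurements, and a sufficiently small perturbation of the scene changes their distribution arbitrarily little in total variation.

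The example does use very small noise and a depth ratio of order $M$. It shows that the absence of outliers does not justify the inference in [8]. It does not suggest that the Dinosaur solution is suboptimal. Theorem 1, for its part, says when a successful test can be trusted, and does not say that the test will succeed. Its constants have not been optimized for numerical use.

## Appendix A: Stiffness of the Scene

**Lemma 3** *In the scene of Section 5.1, with $0<\gamma\le M^{-2}$, the map $\mathbf h\mapsto\mathbf u$ is injective and $\|t\|_1\le(c_1/\gamma)\|\mathbf u\|_\infty$ for an absolute constant $c_1$.*

*Proof* Put $U=\|\mathbf u\|_\infty$. We bound the displacements of the cameras and points in turn.

The quadrilateral $E_+Q_+E_-Q_-$ is not planar. If $\mathbf u$ vanishes on its sides, each side changes by a multiple of itself. The only linear relation among the sides is that they close up, so the four multiples are equal. The gauge makes them zero. Since this quadrilateral does not depend on any parameter, its vertices move by $O(U)$.

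Each further step applies (3) to two rays joining a new camera or point to ones already treated.

1. The points $P_\pm$ are seen from $E_\pm$ at an angle $\Omega(1)$, and move by $O(U)$.
2. The camera $H$ sees $P_\pm$ at an angle $\Omega(\gamma)$, and moves by $O(U/\gamma)$. The average of the two matrices $\mathtt B$ involved is $[\mathtt I\mid0]$, so its first two coordinates change by only $O(U)$.
3. The camera $S_0$ sees $Q_\pm$ at depth $O(M)$ and angle $\Omega(1/M)$, and moves by $O(M^2U)$.
4. Each cluster or marker point is seen from $H$ and $S_0$ at an angle $\Omega(1)$. Its matrix in $H$ is $[\mathtt I\mid0]$, so the axial motion of $H$ does not enter. It moves by $O(M^2U)$.
5. Each $S_k$ sees its marker and a cluster point at an angle $\Omega(1)$, and moves by $O(M^2U)$.

In particular $U=0$ forces $\mathbf h=0$. The ten measurements at depth $4$ have $|t_{ij}|=O(U/\gamma)$. The remaining $O(M)$ measurements have depth at least $2M$, and so have $|t_{ij}|=O\big((U/\gamma+M^2U)/M\big)$. Summing and using $M^2\le1/\gamma$ completes the proof. □

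## Appendix B: Fitting a Cluster in Two Views

**Lemma 4** *There are absolute constants $\beta_0,c_2>0$ such that, for $\beta\le\beta_0$, the $m$ cluster points of a group and the value $a\in\{2,3\}$ can be chosen with cost $\sigma^2J$ in $S_0$ and $S_k$, where*
$$\mathbb EJ\le m-c_2(\sqrt m+\beta^2m),\qquad\operatorname{Var}J=O(m).$$
*The choice uses only the measurements of these points in these two cameras.*

*Proof* Fix $a$ and one cluster point. Subtract $\mathbf e_a$ from its two measurements, divide by $\sigma$, and use the results as the columns of a matrix. This matrix is
$$\mathtt N=\mu\begin{pmatrix}1\\0\end{pmatrix}\mathbf f_a^\top+\mathtt G,\qquad \mathbf f_a=\frac{(1,a)^\top}{\sqrt{1+a^2}},\qquad \mu=\frac{4\sqrt{1+a^2}}{(a-1)\beta},$$
where $\mathtt G$ is a standard Gaussian $2\times2$ matrix that does not depend on $a$.

Suppose that $\|\mathtt G\|_F\le\mu/100$. The leading right singular vector $\mathbf f$ of $\mathtt N$ satisfies
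$$\mu-\|\mathtt G\|_F\le\|\mathtt N\mathbf f\|\le\mu|\mathbf f_a^\top\mathbf f|+\|\mathtt G\|_F .$$
So $|\mathbf f_a^\top\mathbf f|\ge0.98$, which forces $f_2/f_1>1$. The best rank-one approximation $\mathtt N\mathbf f\mathbf f^\top$ therefore corresponds to images of the form (17). We use it, at normalized cost $\kappa_a=s_{\min}(\mathtt N)^2$. If $\|\mathtt G\|_F>\mu/100$, we use the noise-free images, at cost $\kappa_a=\|\mathtt G\|_F^2$. In both cases $0\le\kappa_a\le\|\mathtt G\|_F^2$.

*The mean.* Let $\ell$ be the length of the first row of $\mathtt N$. Let $\xi$ and $\zeta$ be the components of the second row along and across the first. They are independent standard Gaussians, independent of $\ell$, and
$$s_{\min}^2=\frac{(\det\mathtt N)^2}{s_{\max}^2}\le\frac{\ell^2\zeta^2}{\ell^2+\xi^2}.$$
Thus $\mathbb Es_{\min}^2\le1-\mathbb E[\xi^2/(\ell^2+\xi^2)]\le1-\Omega(\mu^{-2})$. The event $\|\mathtt G\|_F>\mu/100$ contributes $O(e^{-\Omega(\mu^2)})$. For small $\beta_0$, it follows that $\mathbb E\kappa_a\le1-\Omega(\beta^2)$.

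*The fluctuation.* As $\beta\to0$ with $\mathtt G$ fixed, $\kappa_a$ tends to the squared component of the second row of $\mathtt G$ perpendicular to $\mathbf f_a$. Since $\mathbf f_2$ and $\mathbf f_3$ are not parallel, dominated convergence gives $\operatorname{Var}(\kappa_2-\kappa_3)=\Omega(1)$ for small $\beta_0$. The fourth moment is $O(1)$.

Let $J_a$ be the sum of $\kappa_a$ over the $m$ points. Put $D=J_2-J_3$ and $D_0=D-\mathbb ED$. Then $\mathbb ED_0^2=\Omega(m)$ and $\mathbb ED_0^4=O(m^2)$, so Hölder's inequality gives
$$2\,\mathbb E|D|\ge\mathbb E|D_0|\ge(\mathbb ED_0^2)^{3/2}(\mathbb ED_0^4)^{-1/2}=\Omega(\sqrt m).$$
Take $J=\min\{J_2,J_3\}=(J_2+J_3-|D|)/2$. The bound on its mean follows. Finally, the minimum is a 1-Lipschitz function of $(J_2,J_3)$, so $\operatorname{Var}J\le\operatorname{Var}J_2+\operatorname{Var}J_3=O(m)$. □

## 6 Conclusion

For regular scenes with known rotations, bounded tracks, $n\le M$ and Gaussian noise, the threshold in the convexity test can be taken of order $\sigma(nM)^{1/4}+\sigma^2\sqrt M/\theta$. For large $n$ and small $\sigma/\theta$, no smaller order is safe for all such scenes and noise levels. The first term pays for choosing the cameras to suit the noise, and the second for the curvature of the triangulation problem.

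Two questions remain open. One is whether the lower bound persists at noise levels well above $M^{-3}$. The other is whether a smaller threshold suffices when every camera sees every point, since the example relies on missing observations.
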